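# A volume proof of the propagation of edge-specific bounds on directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the theorem of VanderWeele and Tan by which the bounds on the edges leaving a node multiply to bound its effect on an outcome. As in that theorem, the back-door paths are blocked by nondescendants of the node, and all directed paths from its children to the outcome are positive. The two probabilities being compared are written as volumes of subsets of a unit cube, and shrinking each axis by the corresponding edge bound carries one set into the other. The theorem also covers nondecreasing functions of the intermediate nodes, provided that nodes with negative paths to the outcome are first negated. This negation occurs in the original proof but not in the printed statement, and we show that it cannot be omitted.

*Some key words:* Bayesian network; Bound; Coupling; Directed acyclic graph; Quantile function; Stochastic order.

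## 1. INTRODUCTION

Extending the signed edges of Wellman (1990) and VanderWeele & Robins (2009, 2010), VanderWeele & Tan (2012) attached to each edge of a directed acyclic graph a pair of bounds on a ratio of survivor probabilities. Their main result, Theorem 1 of that paper, says that under a back-door condition and a sign condition these bounds propagate by multiplication. Their proof, the only one known to us, integrates out one variable at a time, and at each stage it must invert a monotone function and verify that a conditional expectation is again monotone. In this paper we replace that argument by a single inclusion between two sets, in which the product of the bounds appears as the change of volume under a diagonal linear map. The hypotheses and constants are unchanged, and the variables may be discrete, continuous or mixed. We do make one correction to the printed statement: it is false for some functions of the intermediate nodes unless those nodes are recoded as in the original proof. The correction does not affect the bounds for the outcome itself.

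## 2. DIRECTED ACYCLIC GRAPHS WITH SIGNED AND BOUNDED EDGES

We work with a finite directed acyclic graph whose nodes are random variables. Paths have distinct nodes and may traverse edges in either direction, whereas directed paths follow the arrows. A node does not count as its own descendant. A list of nodes is ordered if no node is a descendant of a later one. We write $\bar v_k=(v_1,\ldots,v_k)$, with $\bar v_0$ empty, and compare vectors componentwise.

An interior node of a path is a collider if both adjacent edges of the path point into it. A set $X$ blocks a path if it contains an interior noncollider, or if some collider is outside $X$ and has no descendant in $X$. A back-door path from $A$ to $Y$ is a path into $Y$ whose first edge points into $A$. We assume the global Markov property: for disjoint sets of nodes $B$, $C$ and $X$, if $X$ blocks every path between $B$ and $C$, then $B\perp\!\!\!\perp C\mid X$. It implies the local Markov property, that each node is independent of its other nondescendants given its parents (Lauritzen et al., 1990). Both hold on causal directed acyclic graphs (Pearl, 1995).

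The distribution of a node $V$ given its parents $\mathrm{pa}_V$ is taken to be specified for every combination of parental values, as the definitions below require. All functions and all ranges of variables are Borel. When a conditioning event has probability zero, we use the version of the conditional probability built from these specified distributions, displayed in (A2).

DEFINITION 1. *An edge $A\to V$ between real-valued nodes is positive if $\mathrm{pr}(V>t\mid \mathrm{pa}_V)$ is nondecreasing in the value of $A$, for all $t$ and all values of the other parents, and negative if it is nonincreasing. An edge that qualifies for both signs is assigned one of them. A path whose edges are all signed has the product of their signs, and a path of length zero is positive.*

DEFINITION 2. *Let $\mathrm{pa}_V^A$ denote the parents of $V$ other than $A$. The edge $A\to V$ has bounds $\Theta(A,V)=(\Lambda^-,\Lambda^+)$ if*

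$$
\Lambda^-\le \frac{\mathrm{pr}(V>t\mid A=a_1,\mathrm{pa}_V^A)}{\mathrm{pr}(V>t\mid A=a_0,\mathrm{pa}_V^A)}\le\Lambda^+
$$

*whenever $a_1>a_0$, whatever the values of $t$ and $\mathrm{pa}_V^A$. An absent edge has bounds $(1,1)$.*

These definitions are those of VanderWeele & Robins (2010) and VanderWeele & Tan (2012), respectively. Inequalities for ratios are read with the denominator cleared, and a lower bound of $0$ or an upper bound of $\infty$ imposes no restriction. Letting $t\to-\infty$ shows that $\Lambda^-\le1\le\Lambda^+$.

## 3. RESCALING AND THE PROPAGATION OF BOUNDS

We begin with a comparison that involves no graph. Let $P_0$ and $P_1$ be two distributions for a real random vector $\bar V_m$, with conditional survivor functions

$$
S_i^k(t\mid\bar v_{i-1})=P_k(V_i>t\mid\bar V_{i-1}=\bar v_{i-1})\qquad(k=0,1;\ i=1,\ldots,m).
$$

All proofs are in the Appendix.

PROPOSITION 1. *Let $1\le\lambda_i<\infty$ and suppose that, for all $i$ and $t$,*

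$$
S_i^1(t\mid\bar v_{i-1})\le\lambda_i\,S_i^0(t\mid\bar v'_{i-1})\quad\text{whenever }\bar v_{i-1}\le\bar v'_{i-1}. \tag{1}
$$

*Then, for every nondecreasing $G$ and every $g$,*

$$
P_1\{G(\bar V_m)>g\}\le\Big(\prod_{i=1}^m\lambda_i\Big)P_0\{G(\bar V_m)>g\}.
$$

The idea is to generate both distributions from independent uniform variables by conditional quantiles, arranged so that small inputs give large outputs. Condition (1) then ensures that dividing the $i$th input by $\lambda_i$ makes up for the change from $P_1$ to $P_0$. Applying the result in both directions recovers Proposition 1 of VanderWeele & Tan (2012).

COROLLARY 1. *Suppose that, for all $i$ and $t$, both $S_i^0(t\mid\bar v_{i-1})$ and $S_i^1(t\mid\bar v_{i-1})$ are nondecreasing in $\bar v_{i-1}$, and that $0\le\Lambda_i^-\le S_i^1/S_i^0\le\Lambda_i^+$ everywhere. Then, for every nondecreasing $G$ and every $g$,*

$$
\prod_{i=1}^m\Lambda_i^-\le\frac{P_1\{G(\bar V_m)>g\}}{P_0\{G(\bar V_m)>g\}}\le\prod_{i=1}^m\Lambda_i^+ .
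$$

We can now state the propagation theorem.

THEOREM 1. *Let $A$ be an ancestor of $Y$, and let $X$ be a set of nondescendants of $A$ that blocks every back-door path from $A$ to $Y$. List in order, as $V_1,\ldots,V_n$, the intermediate nodes of the directed paths from $A$ to $Y$, put $V_{n+1}=Y$, and let $\Theta(A,V_i)=(\Lambda_i^-,\Lambda_i^+)$. Suppose that every directed path from a child of $A$ to $Y$ is positive.*

*Then, for each $i$, the directed paths from $V_i$ to $Y$ have a common sign $s_i\in\{-1,1\}$. Moreover, with $V^*=(s_1V_1,\ldots,s_{n+1}V_{n+1})$,*

$$
\prod_{i=1}^{n+1}\Lambda_i^-\le\frac{\mathrm{pr}\{G(V^*)>g\mid A=a_1,X=x\}}{\mathrm{pr}\{G(V^*)>g\mid A=a_0,X=x\}}\le\prod_{i=1}^{n+1}\Lambda_i^+ \tag{2}
$$

*for every nondecreasing $G$, all $a_1>a_0$, and all $g$ and $x$.*

We have $s_i=1$ when $V_i$ is $Y$ or a child of $A$. Thus (2) always applies to $Y$, and to any nondecreasing function of $Y$ and these children, with no recoding. On a causal graph, the back-door theorem of Pearl (1995) gives $\mathrm{pr}(Y_a>y\mid X=x)=\mathrm{pr}(Y>y\mid A=a,X=x)$ for the counterfactual $Y_a$, so (2) bounds a causal ratio. If all edges among the $V_i$ are positive, then $V^*=\bar V_{n+1}$ and (2) is exactly the printed conclusion of VanderWeele & Tan (2012). Otherwise $V^*$ is the vector obtained from the negations made in their proof; we return to this point in § 4.

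*Example 1.* Let all nodes be binary, and take $\lambda_i\ge1$ and $p>0$ with $\lambda_ip<1$ for $i=1,\ldots,n+1$. Given $A=a$, let $V_1,\ldots,V_n$ be independent with success probabilities $\lambda_i^ap$. Given all these variables, let $Y$ have success probability $\lambda_{n+1}^ap\,V_1\cdots V_n$. Then $\Theta(A,V_i)=(1,\lambda_i)$ and each edge $V_i\to Y$ is positive. The uniform inputs that produce $Y=1$ form the box $\prod_i(0,\lambda_ip)$ when $A=1$, and the cube $(0,p)^{n+1}$ when $A=0$. Rescaling maps the box exactly onto the cube, so the upper bound in (2) is attained.

The ingredients of the proof have been used elsewhere. When every $\lambda_i=1$, Proposition 1 is the classical sufficient condition for multivariate stochastic order (Veinott, 1965; Kamae et al., 1977). Our argument then reduces to the usual proof by conditional quantiles, known as the standard construction (Arjas & Lehtonen, 1978; Shanthikumar, 1987; Shaked & Shanthikumar, 2007, § 6.B). For independent and identically distributed binary variables, the proposition is a familiar inequality for increasing events in percolation (Grimmett, 1999, Ch. 2). Bounding a ratio of probabilities by transforming the underlying noise is called randomness alignment in differential privacy. In particular, Zhang & Kifer (2017) rescale a noise variable multiplicatively so that two runs of an algorithm give the same binary output. Here the outputs need only be ordered, and our contribution is to observe that rescaling within the standard construction proves the propagation theorem.

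## 4. NEGATIVE EDGES AND FURTHER DISCUSSION

The printed statement of VanderWeele & Tan (2012) has $\bar V_{n+1}$ in place of $V^*$. The next example shows that, read literally, it can fail.

*Example 2.* Consider the binary chain $A\to V_1\to V_2\to Y$, with $X$ empty and

$$
\mathrm{pr}(V_1=1\mid A=a)=(1+a)/4,\qquad V_2=1-V_1,\qquad Y=1-V_2 .
$$

The path from $V_1$ to $Y$ has two negative edges and so is positive. Since $\Theta(A,V_1)=(1,2)$, the products in (2) are $1$ and $2$. The coordinate $v_2$ is a nondecreasing function of $\bar v_3$, yet

$$
\frac{\mathrm{pr}(V_2>0\mid A=1)}{\mathrm{pr}(V_2>0\mid A=0)}=\frac{1/2}{3/4}=\frac23<1 .
$$

Here $s_2=-1$, and Theorem 1 applies to $-V_2$ instead.

The same failure can be produced on any signed graph that satisfies the hypotheses of Theorem 1 and has some $s_i=-1$. Choose a directed path from a child of $A$ to $V_i$; this path is negative. Let $A$ be binary, and let the first node of the path depend on $A$ as $V_1$ does above. Let each later node copy its predecessor across a positive edge and complement it across a negative edge, and hold all remaining nodes constant. Every assigned sign is respected and every edge leaving $A$ has bounds $(1,2)$, but the ratio for $V_i$ is $2/3$. Hence the statement without recoding holds for all distributions and bounds compatible with such a graph precisely when every $s_i=1$, and in that case it coincides with Theorem 1.

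The simplification lies in the probabilistic part of the argument. The original proof introduces a generalized inverse of $G$, treats open and closed level sets separately, and passes to a limit in the closed case. It then runs an induction over all monotone functions, using a tail-integral formula and a lemma on monotone conditional expectations. Its passage to graphs also invokes the earlier propagation theorem for signed edges. None of these is needed below. The function $G$ enters only through the implication that $v\le v'$ gives $G(v)\le G(v')$, and the induction is a one-line comparison of numbers. The two graphical reductions, negating nodes and averaging over outside parents, follow VanderWeele & Tan (2012). We prove them in full, so that the Markov properties are the only facts about graphical models that we use.

## APPENDIX

*Proof of Proposition 1.* For $k=0,1$ and $u\in(0,1)^m$, define $v=T_k(u)$ one coordinate at a time by

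$$
v_i=\min\{t:S_i^k(t\mid\bar v_{i-1})\le u_i\}. \tag{A1}
$$

The minimum exists because a survivor function is right-continuous and decreases from $1$ to $0$. We have $v_i>t$ if and only if $u_i<S_i^k(t\mid\bar v_{i-1})$, and $\bar v_{i-1}$ depends only on $\bar u_{i-1}$. Thus $T_k$ is measurable and carries the uniform distribution on the cube to $P_k$. Consequently $P_k\{G(\bar V_m)>g\}$ is the volume of $E_k=\{u:G(T_k(u))>g\}$.

Let $Du=(u_1/\lambda_1,\ldots,u_m/\lambda_m)$, which again lies in the cube, and put $v=T_1(u)$ and $v'=T_0(Du)$. If $\bar v_{i-1}\le\bar v'_{i-1}$, which is vacuous for $i=1$, then (1) and (A1) give

$$
S_i^1(v_i'\mid\bar v_{i-1})\le\lambda_i\,S_i^0(v_i'\mid\bar v'_{i-1})\le u_i ,
$$

so $v_i\le v_i'$ by the minimality of $v_i$. Hence $v\le v'$ and $G(v)\le G(v')$. It follows that $DE_1\subseteq E_0$, and therefore

$$
\frac{\mathrm{vol}(E_1)}{\lambda_1\cdots\lambda_m}=\mathrm{vol}(DE_1)\le\mathrm{vol}(E_0).
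$$

If $G$ and the $S_i^k$ are specified only on the product of the ranges of the variables, then each $T_k(u)$ is defined and lies in that product for almost every $u$. The inclusion then holds up to a null set, which suffices. $\square$

*Proof of Corollary 1.* Letting $t\to-\infty$ gives $\Lambda_i^-\le1\le\Lambda_i^+$. The upper bound is vacuous if some $\Lambda_i^+=\infty$. Otherwise, for $\bar v_{i-1}\le\bar v'_{i-1}$,

$$
S_i^1(t\mid\bar v_{i-1})\le\Lambda_i^+S_i^0(t\mid\bar v_{i-1})\le\Lambda_i^+S_i^0(t\mid\bar v'_{i-1}),
$$

so Proposition 1 applies with $\lambda_i=\Lambda_i^+$. The lower bound is vacuous if some $\Lambda_i^-=0$. Otherwise exchange $P_0$ and $P_1$ and take $\lambda_i=1/\Lambda_i^-$. $\square$

*Proof of Theorem 1.* We first remove the signs. For each $i$, fix a directed path, possibly of length zero, from a child of $A$ to $V_i$. Continuing it by any directed path from $V_i$ to $Y$ gives a positive path, so all such continuations have the same sign $s_i$. An edge $V_j\to V_i$ followed by a directed path to $Y$ has sign $s_j$, so that edge has sign $s_js_i$.

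Negating a node reverses the sign of each signed edge that meets it. For outgoing edges this is immediate, and for incoming edges it follows from

$$
\mathrm{pr}(-V>t\mid\mathrm{pa}_V)=1-\inf_{r<-t}\mathrm{pr}(V>r\mid\mathrm{pa}_V).
$$

Replacing each $V_i$ by $s_iV_i$ therefore makes all edges among the $V_i$ positive. No child of $A$ is negated, so the bounds $\Theta(A,V_i)$ still hold. We may thus assume that every $s_i=1$.

Next, let $W$ consist of the parents of $V_1,\ldots,V_{n+1}$ that lie outside $\{A,V_1,\ldots,V_{n+1}\}\cup X$. No node of $W$ is a descendant of $A$, since it would then lie on a directed path from $A$ to $Y$. We claim that $W\perp\!\!\!\perp A\mid X$.

Suppose that a path from $A$ to a node of $W$ is not blocked by $X$. If it contained descendants of $A$, the last of them in an ordering of the graph would be a collider outside $X$ with no descendant in $X$, and would block the path. So it contains none, and in particular its first edge points into $A$. Extend it from its endpoint in $W$ by a directed path through nodes $V_i$ to $Y$. The added nodes are descendants of $A$, so no node is repeated, and all new interior nodes are noncolliders outside $X$. The result is an unblocked back-door path from $A$ to $Y$, contrary to hypothesis. The claim follows from the global Markov property.

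Finally, $(A,X,W,\bar V_{i-1})$ contains every parent of $V_i$ and none of its descendants. By the local Markov property, the distribution $P_{a,x,w}$ of $\bar V_{n+1}$ given $(A,X,W)=(a,x,w)$ has successive conditional survivor functions $\mathrm{pr}(V_i>t\mid\mathrm{pa}_{V_i})$. These are nondecreasing in $\bar v_{i-1}$ because the edges among the $V_i$ are positive, and their ratios at $a_1$ and $a_0$ lie between $\Lambda_i^-$ and $\Lambda_i^+$ by Definition 2. Corollary 1 therefore applies to $P_1=P_{a_1,x,w}$ and $P_0=P_{a_0,x,w}$ for every $w$. Since $W\perp\!\!\!\perp A\mid X$,

$$
\mathrm{pr}\{G(\bar V_{n+1})>g\mid A=a,X=x\}=\int P_{a,x,w}\{G(\bar V_{n+1})>g\}\,dF(w\mid x), \tag{A2}
$$

where the distribution $F(\cdot\mid x)$ of $W$ given $X=x$ does not depend on $a$. Integrating the inequalities of Corollary 1, with denominators cleared, against $F(\cdot\mid x)$ gives (2). $\square$

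## REFERENCES

ARJAS, E. & LEHTONEN, T. (1978). Approximating many server queues by means of single server queues. *Math. Oper. Res.* **3**, 205–23.

GRIMMETT, G. (1999). *Percolation*, 2nd ed. Berlin: Springer.

KAMAE, T., KRENGEL, U. & O'BRIEN, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Prob.* **5**, 899–912.

LAURITZEN, S. L., DAWID, A. P., LARSEN, B. N. & LEIMER, H. G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

PEARL, J. (1995). Causal diagrams for empirical research. *Biometrika* **82**, 669–88.

SHAKED, M. & SHANTHIKUMAR, J. G. (2007). *Stochastic Orders*. New York: Springer.

SHANTHIKUMAR, J. G. (1987). On stochastic comparison of random vectors. *J. Appl. Prob.* **24**, 123–36.

VANDERWEELE, T. J. & ROBINS, J. M. (2009). Properties of monotonic effects on directed acyclic graphs. *J. Mach. Learn. Res.* **10**, 699–718.

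VANDERWEELE, T. J. & ROBINS, J. M. (2010). Signed directed acyclic graphs for causal inference. *J. R. Statist. Soc. B* **72**, 111–27.

VANDERWEELE, T. J. & TAN, Z. (2012). Directed acyclic graphs with edge-specific bounds. *Biometrika* **99**, 115–26.

VEINOTT, A. F. (1965). Optimal policy in a dynamic, single product, nonstationary inventory model with several demand classes. *Oper. Res.* **13**, 761–78.

WELLMAN, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artif. Intel.* **44**, 257–303.

ZHANG, D. & KIFER, D. (2017). LightDP: towards automating differential privacy proofs. In *Proc. 44th ACM SIGPLAN Symp. Principles of Programming Languages*. New York: ACM. arXiv:1607.08228.
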